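# One Sketch For Every Symmetric Norm With Additional Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Storing how each observation relates to an extra vector is known to reduce the variance of sign random projections. We determine what additional information can achieve for distances. For every symmetric norm, we find the number of bits needed to preserve all pairwise distances in a dataset to a fixed relative error, up to polylogarithmic factors and a constant factor in the error. The answer is the number of disjoint copies of a vector needed to increase its norm by a given factor. We also prove that one estimator attains this bound for all symmetric norms at once. It combines coordinate sampling with extra vectors taken from the data, and the norm can be chosen after the data is discarded. We extend the characterization to large approximation factors, and show that it fails for the nuclear norm.

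## 1. Introduction

Sign random projections became a tool for estimating similarity through the work of Charikar (2002). Like most sketches, they encode each vector without looking at the others. Kang & Wong (2018) chose an extra vector $\mathbf e$ from the data, stored the angle between $\mathbf e$ and every observation, and obtained a lower variance. They proposed trying the same idea on $l_p$ distances, $l_\alpha$ distances, the Jaccard similarity, and distances estimated by conditional random sampling.

Their proposal raises two questions. For which distances can additional information give a small sketch? And does each distance need its own extra vectors and its own estimator? We answer both questions for *symmetric norms*, the norms unchanged by permuting coordinates and flipping signs.

Our data consists of $n\ge2$ labelled vectors in $\{-\Delta,\dots,\Delta\}^d$, with repetitions allowed. We write $L=\log_2(2nd\Delta)$, and $c,C$ denote positive absolute constants. A *sketch* is a bit string of fixed length computed from the whole dataset. It has *error* $\epsilon$ if every distance $\|\mathbf x-\mathbf y\|$ can be recovered within a factor $1\pm\epsilon$ from the sketch and the two labels.

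For a given norm, let $b(\epsilon)$ be the smallest length, divided by $n$, that gives error $\epsilon$ on all datasets. The encoder is unrestricted, so a lower bound on $b(\epsilon)$ applies to every kind of additional information.

### 1.1. Conditional Random Sampling

Conditional random sampling (Li et al., 2006; 2008) compares two vectors on a common random set of coordinates. One sample serves many distances. However, it gives no relative error guarantee when a few coordinates carry most of the distance.

Indyk & Woodruff (2005) handle such vectors by sampling at all rates and recovering the large entries of each sample from a linear sketch. Błasiok et al. (2017) extended this method to all symmetric norms, obtaining universal sketches and a characterization of streaming complexity by measure concentration.

Sketches which treat each vector separately have strong limitations. They need $\Omega(d^{1-2/p})$ bits for $l_p$ with $p>2$ (Bar-Yossef et al., 2004). Constant size and constant approximation are possible only for norms that embed into $l_\alpha$ with $\alpha<1$ (Andoni et al., 2015).

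### 1.2. Metric Compression

The model we use is that of Indyk & Wagner (2022). They found the optimal size for $l_p$ with $1\le p\le2$, and for arbitrary metrics, which need $\Omega(n)$ bits per point. Their bound for the other $l_p$ norms is linear in $d$.

For $p>2$, there are also short labels with an approximation factor that grows with $n$ (Krauthgamer & Petruschka, 2025), and sketches with an average distortion guarantee (Bao et al., 2024). Reduction to $O(\log n)$ dimensions is impossible (Naor & Ren, 2026). We know of no earlier characterization for general symmetric norms in this model.

## 2. Our Contributions

If $\mathbf u$ has at most $d/k$ nonzero entries, let $\mathbf u^{\oplus k}\in\mathbb R^d$ consist of $k$ copies of these entries on disjoint coordinates. For $0<\epsilon<1$, we define the *replication number* of a symmetric norm as

$$K(\epsilon)=\min\left\{k\ge1:\ \|\mathbf u^{\oplus k}\|\ge\|\mathbf u\|/\epsilon\ \text{ for all such }\mathbf u\right\}.\tag{1}$$

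It lies between $2$ and $d+1$. Figure 1 gives examples.

| Norm | $K(\epsilon)$ |
|---|---|
| $l_p$, $p<\infty$ | $\min\{\lceil\epsilon^{-p}\rceil,d+1\}$ |
| Orlicz norm with $M(\lambda t)\le\lambda^qM(t)$ for $\lambda\ge1$ | at most $\lceil\epsilon^{-q}\rceil$ |
| Symmetric norm of cotype $q$ with constant $C_q$ | at most $\lceil(C_q/\epsilon)^q\rceil$ |
| Sum of the $r$ largest magnitudes | between $d/r$ and $\lceil d/(\epsilon r)\rceil$ |
| $l_\infty$ | $d+1$ |

*Figure 1. Replication numbers of some symmetric norms.*

**Theorem 2.1.** *Let $0<\epsilon<1/10$ and $\Delta\ge300d/\epsilon$.*

*(i) Every symmetric norm satisfies*

$$\tfrac16\min\{n,K(10\epsilon)\}\ \le\ b(\epsilon)\ \le\ C\min\{n,K(\epsilon/30)\}\,\epsilon^{-2}L^3.$$

*(ii) For every integer $\beta\ge1$ there is one sketch with $C\beta\epsilon^{-2}L^3$ bits per vector, built without reference to a norm, which has error $\epsilon$ simultaneously for every symmetric norm with $b(\epsilon/300)\le\beta$.*

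Part (ii) says that our sketch competes with every method tailored to a single symmetric norm. We prove the upper bounds in this section and finish the proof in Section 3.

We build on several known ideas. Extra vectors come from Kang & Wong (2018), and storing the displacement to a nearby point is the basis of Indyk & Wagner (2022). Sampling at all rates is from Indyk & Woodruff (2005). Our hierarchy of extra vectors is the emulator of Thorup & Zwick (2006), with sampling rates adjusted as in Huang & Pettie (2019). The number $K$ is a finite form of the upper index of Boyd (1969).

The new step is the rule for choosing extra vectors. We measure closeness by the tail of the sorted difference, separately for each range of ranks. This involves no norm, and it satisfies a triangle inequality between consecutive levels of the hierarchy.

### 2.1. Our Estimator

Fix an accuracy $0<\epsilon\le1/12$ and an integer budget $\kappa\ge2$.

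For $\mathbf w\in\mathbb R^d$ and real $s>0$, let $\mathbf w^*(s)$ be the $\lceil s\rceil$-th largest of the $|w_i|$, or $0$ if $s>d$. For $\tau>0$, let $c_{\mathbf w}(\tau)$ count the entries with $|w_i|\ge\tau$. Then

$$\mathbf w^*(s)\ge\tau\iff c_{\mathbf w}(\tau)\ge s.\tag{2}$$

Fewer than $s$ entries of $\mathbf u$ exceed $\mathbf u^*(s)$ in magnitude, so

$$(\mathbf u+\mathbf v)^*(s+t)\le\mathbf u^*(s)+\mathbf v^*(t).\tag{3}$$

We estimate the whole sequence $\mathbf w^*(1),\dots,\mathbf w^*(d)$ for $\mathbf w=\mathbf x-\mathbf y$. For $0\le\ell\le\log_2d$, *band* $\ell$ consists of the ranks $m\le d$ with $2^\ell\le m<2^{\ell+1}$.

**Sampling coordinates.** Put $B=\lceil96\epsilon^{-2}\ln(2nd)\rceil$ and $\pi_\ell=\min\{1,B/2^\ell\}$. In band $\ell$ we draw a set $S$ containing each coordinate independently with probability $\pi_\ell$. Let $\mathbf u_S$ be $\mathbf u$ with its entries outside $S$ set to zero. Let $[\mathbf u]_t$ keep only the $t$ largest entries of $\mathbf u_S$ by magnitude.

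**Sampling extra vectors.** Put $P_j=(6\kappa)^j\,2^{2^j-1}$, and let $J$ be the first index with $P_J>n$. Let $A_0$ be the dataset. For $j+1<J$, form $A_{j+1}$ by keeping each member of $A_j$ independently with probability $P_j/P_{j+1}$. Set $A_J=\emptyset$.

**Assigning extra vectors.** In band $\ell$ and at level $j$, we measure a difference $\mathbf u$ by

$$\rho_j(\mathbf u)=\max_{a\ge1}\ 6^{a-1}\,\mathbf u^*\!\left(2^{\ell+1}3^j\kappa^a\right),\tag{4}$$

where $a$ ranges over the integers. By (3),

$$\rho_{j+1}(\mathbf u+\mathbf v+\mathbf w)\le\rho_j(\mathbf u)+\rho_j(\mathbf v)+\rho_j(\mathbf w).\tag{5}$$

Each $\mathbf x\in A_j$ receives an extra vector $\mathbf e_j(\mathbf x)$ and a list $N_j(\mathbf x)$, as follows.

- If $\mathbf x\in A_{j+1}$, its extra vector is $\mathbf x$ and its list is empty.
- Otherwise, sort the other members $\mathbf y$ of $A_j$ by increasing $\rho_j(\mathbf x-\mathbf y)$, breaking ties by label. The first member of $A_{j+1}$ is the extra vector, and the vectors before it form the list.
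- If $A_{j+1}$ is empty, there is no extra vector and all other members of $A_j$ are listed.

**What we store.** Put $t_j=4B\,3^j\kappa^{\max\{j,1\}}$. For each $\mathbf x\in A_j$, and each $\mathbf y\ne\mathbf x$ which is its extra vector or on its list, we store the label of $\mathbf y$ and the sparse vector $[\mathbf x-\mathbf y]_{t_j}$. The one exception is $\mathbf y\in N_0(\mathbf x)$, where we store only $[\mathbf x-\mathbf y]_{2B}$.

In Algorithm 1, $[\mathbf x-\mathbf y]$ means the vector stored for that pair at the current level, negated if it was stored by $\mathbf y$. It is zero if the labels coincide.

**Algorithm 1** Estimating A Sorted Difference

```
Pre-processing stage
  Draw A_0, ..., A_J
  for each band l do
      Draw S, assign extra vectors and lists, store the sparse differences

Estimation stage, given the labels of x and y
  for each band l do
      z = 0;  j = 0;  x_0 = x;  y_0 = y
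      while x_j != y_j, y_j not in N_j(x_j), and x_j not in N_j(y_j) do
          x_{j+1} = e_j(x_j);  y_{j+1} = e_j(y_j)
          z = z + [x_j - x_{j+1}] - [y_j - y_{j+1}]
          j = j + 1
      z = z + [x_j - y_j]
      Set w_hat(m) = z*(pi_l m) for every rank m in band l
```

The output is a nonnegative vector $\hat{\mathbf w}\in\mathbb R^d$. For any symmetric norm, our estimate of $\|\mathbf x-\mathbf y\|$ is $\|\hat{\mathbf w}\|$.

### 2.2. Theoretical Error Of Our Estimator

**Lemma 2.2.** *With probability at least $3/4$, every band $\ell$ and every difference $\mathbf w$ of two data vectors satisfy*

$$(\mathbf w_S)^*(\pi_\ell s)\le\mathbf w^*((1-\epsilon)s)\quad\text{for all real }s\ge2^\ell,\tag{6}$$

$$(\mathbf w_S)^*(\pi_\ell m)\ge\mathbf w^*(\lfloor(1+\epsilon)m\rfloor)\quad\text{for all integers }m\ge2^\ell.\tag{7}$$

*Proof.* Both statements are immediate when $\pi_\ell=1$. Otherwise $\pi_\ell2^\ell=B$, and by Bernstein's inequality the bound

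$$\left|c_{\mathbf w_S}(\tau)/\pi_\ell-c_{\mathbf w}(\tau)\right|\le\tfrac\epsilon4\max\{c_{\mathbf w}(\tau),2^\ell\}\tag{8}$$

fails with probability at most $2e^{-\epsilon^2B/48}\le2(2nd)^{-2}$. There are at most $n^2/2$ pairs, $d$ bands, and $d$ nonempty sets $\{i:|w_i|\ge\tau\}$ for each pair. Hence (8) holds in all cases with probability at least $3/4$.

For (6), let $\tau$ be its left side, which we may assume is positive. By (2), $c_{\mathbf w_S}(\tau)/\pi_\ell\ge s$. If $c_{\mathbf w}(\tau)<(1-\epsilon)s$, then (8) would give $c_{\mathbf w_S}(\tau)/\pi_\ell<s$. So $c_{\mathbf w}(\tau)\ge(1-\epsilon)s$, which is (6).

For (7), let $\tau$ be its right side, again assumed positive. Since $m>B\ge2/\epsilon$, we have $c_{\mathbf w}(\tau)\ge(1+\epsilon/2)m$. Then (8) gives $c_{\mathbf w_S}(\tau)\ge\pi_\ell(1-\epsilon/4)(1+\epsilon/2)m\ge\pi_\ell m$, which is (7). □

The encoder can check (8) and redraw, so we assume it from now on. For $t\ge B$, we may apply (6) with $s=t/\pi_\ell\ge2^\ell t/B$. Every difference $\mathbf u$ of two data vectors therefore satisfies

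$$\|\mathbf u_S-[\mathbf u]_t\|_\infty\le(\mathbf u_S)^*(t)\le\mathbf u^*(2^{\ell-1}t/B).\tag{9}$$

The next theorem is the core of the paper. The additive error at rank $m$ depends only on entries of $\mathbf x-\mathbf y$ of rank at least $\kappa m$, however large $\mathbf x$ and $\mathbf y$ are.

**Theorem 2.3.** *For every pair, with $\mathbf w=\mathbf x-\mathbf y$, and every $1\le m\le d$,*

$$\mathbf w^*(\lfloor(1+\epsilon)m\rfloor)-14E(m)\ \le\ \hat{\mathbf w}(m)\ \le\ \mathbf w^*((1-\epsilon)m)+14E(m),\tag{10}$$

*where $E(m)=\max_{a\ge1}6^{a-1}\mathbf w^*(\kappa^am)$. If $\kappa\ge n$, then (10) holds with $E=0$.*

*Proof.* Work in the band $\ell$ containing $m$. Suppose the loop does not stop at level $j$. Since $\mathbf y_j$ is not on the list of $\mathbf x_j$, the extra vector $\mathbf x_{j+1}$ exists and

$$\rho_j(\mathbf x_j-\mathbf x_{j+1})\le\rho_j(\mathbf x_j-\mathbf y_j).$$

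The same bound holds for $\rho_j(\mathbf y_j-\mathbf y_{j+1})$. By (5),

$$\rho_{j+1}(\mathbf x_{j+1}-\mathbf y_{j+1})\le3\rho_j(\mathbf x_j-\mathbf y_j).$$

It follows by induction that every difference $\mathbf u$ used at level $j$ has $\rho_j(\mathbf u)\le3^j\rho_0(\mathbf w)$. Since $A_J$ is empty, the loop stops at some level $i<J$.

If $i=0$, then $\mathbf z$ contains the $2B$ largest entries of $\mathbf w_S$. As $\pi_\ell m<2B$, we get $\hat{\mathbf w}(m)=(\mathbf w_S)^*(\pi_\ell m)$, and Lemma 2.2 gives (10) with $E=0$. This is the only case when $\kappa\ge n$, because then $J=1$.

If $i\ge1$, then $\mathbf z$ is obtained by sampling and truncating the differences in the identity

$$\mathbf w=\sum_{j<i}\big((\mathbf x_j-\mathbf x_{j+1})-(\mathbf y_j-\mathbf y_{j+1})\big)+(\mathbf x_i-\mathbf y_i).$$

By (9), truncating a difference $\mathbf u$ at level $j$ changes each sampled entry by at most $\mathbf u^*(2^{\ell+1}3^j\kappa^{\max\{j,1\}})$. For $j=0$, taking $a=1$ in (4) bounds this by $\rho_0(\mathbf w)$. For $j\ge1$, taking $a=j$ bounds it by

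$$6^{1-j}\rho_j(\mathbf u)\le6\cdot2^{-j}\rho_0(\mathbf w).$$

Each level contributes at most two differences, so

$$\|\mathbf z-\mathbf w_S\|_\infty\le\Big(2+12\sum_{j\ge1}2^{-j}\Big)\rho_0(\mathbf w)=14\rho_0(\mathbf w)\le14E(m).$$

The last step uses $m<2^{\ell+1}$. Sorting magnitudes does not increase $l_\infty$ distance. Thus $\hat{\mathbf w}(m)$ is within $14E(m)$ of $(\mathbf w_S)^*(\pi_\ell m)$, and Lemma 2.2 finishes the proof. □

### 2.3. The Choice Of The Budget $\kappa$

We now find which distances a given budget can serve. Let $T_k\mathbf w$ be the vector with entries $\mathbf w^*(km)$ for $1\le m\le d$. Then $T_{kk'}=T_kT_{k'}$, and $T_k\mathbf w$ decreases entrywise as $k$ grows.

After sorting magnitudes, $\mathbf w$ dominates $(T_k\mathbf w)^{\oplus k}$, and $T_k(\mathbf u^{\oplus k})$ equals $\mathbf u$. Symmetric norms are monotone in the magnitudes of the entries. So $K(\epsilon)$ is also the least $k$ with $\|T_k\mathbf w\|\le\epsilon\|\mathbf w\|$ for all $\mathbf w$. In particular,

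$$K(\epsilon\epsilon')\le K(\epsilon)K(\epsilon').\tag{11}$$

Let $\mathbf w^+$ have entries $\mathbf w^*((1-\epsilon)m)$, and let $\mathbf w^-$ have entries $\mathbf w^*(\lfloor(1+\epsilon)m\rfloor)$. Suppose $c_{\mathbf w}(\tau)=r\ge1$. By (2), entry $m$ of $\mathbf w^+$ reaches $\tau$ exactly when $m\le r/(1-\epsilon)$. Entry $m$ of $\mathbf w^-$ reaches $\tau$ exactly when $m<(r+1)/(1+\epsilon)$, which holds for at least $(r-\epsilon)/(1+\epsilon)$ values of $m$. Hence

$$c_{\mathbf w^+}\le(1+2\epsilon)c_{\mathbf w},\qquad c_{\mathbf w^-}\ge(1-2\epsilon)c_{\mathbf w}.\tag{12}$$

**Theorem 2.4.** *For all pairs, and all symmetric norms with $\min\{n,K(\epsilon)\}\le\kappa$,*

$$(1-30\epsilon)\|\mathbf x-\mathbf y\|\le\|\hat{\mathbf w}\|\le(1+30\epsilon)\|\mathbf x-\mathbf y\|.$$

*Proof.* We use the Ky Fan dominance principle (Bhatia, 1997). If, for every $r$, the $r$ largest magnitudes of $\mathbf u$ sum to no more than those of $\mathbf v$, then $\|\mathbf u\|\le\|\mathbf v\|$ in every symmetric norm. This sum equals $\int_0^\infty\min\{r,c_{\mathbf u}(\tau)\}\,d\tau$, so (12) gives

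$$\|\mathbf w^+\|\le(1+2\epsilon)\|\mathbf w\|,\qquad\|\mathbf w^-\|\ge(1-2\epsilon)\|\mathbf w\|.$$

If $\kappa\ge n$, we take $E=0$. Otherwise $\kappa\ge K(\epsilon)$, and

$$\|E\|\le\sum_{a\ge1}6^{a-1}\|T_{\kappa^a}\mathbf w\|\le\sum_{a\ge1}6^{a-1}\epsilon^a\|\mathbf w\|\le2\epsilon\|\mathbf w\|.$$

By (10), $\hat{\mathbf w}\le\mathbf w^++14E$ and $\mathbf w^-\le\hat{\mathbf w}+14E$ entrywise. All these vectors are nonnegative, and taking norms gives the result. □

The same output also estimates distances which are not norms.

**Theorem 2.5.** *Let $q\ge1$ and $\kappa\ge(28/\epsilon)^{q+1}$. Let $\phi$ be any nondecreasing function on $[0,\infty)$ with $\phi(0)=0$ and $\phi(\lambda t)\le\lambda^q\phi(t)$ for $\lambda\ge1$. Then $F(\mathbf u)=\sum_i\phi(|u_i|)$ satisfies, for all pairs,*

$$(1-3\epsilon)(1+\epsilon)^{-q}F(\mathbf w)\le F(\hat{\mathbf w})\le(1+3\epsilon)(1+\epsilon)^qF(\mathbf w).$$

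*Proof.* The sum $F$ is a nonnegative combination of the counts $c(\tau)$ at the finitely many magnitudes that occur. So (12) gives $F(\mathbf w^+)\le(1+2\epsilon)F(\mathbf w)$ and $F(\mathbf w^-)\ge(1-2\epsilon)F(\mathbf w)$.

Since $F(T_k\mathbf w)\le F(\mathbf w)/k$, we have

$$F(14E)\le\sum_{a\ge1}\frac{(14\cdot6^{a-1})^q}{\kappa^a}F(\mathbf w)\le\frac{2\cdot14^q}{\kappa}F(\mathbf w)\le\epsilon\,(\epsilon/2)^qF(\mathbf w).$$

Considering the cases $t\le\epsilon s$ and $t>\epsilon s$ shows that

$$\phi(s+t)\le(1+\epsilon)^q\phi(s)+(2/\epsilon)^q\phi(t).$$

Apply this to $\hat{\mathbf w}\le\mathbf w^++14E$ and to $\mathbf w^-\le\hat{\mathbf w}+14E$, and sum over the entries. □

Theorem 2.5 covers the Hamming distance and the sums $\|\mathbf w\|_\alpha^\alpha$ for all $0<\alpha\le q$. For nonnegative data, the weighted Jaccard distance is $2\|\mathbf w\|_1/(\|\mathbf x\|_1+\|\mathbf y\|_1+\|\mathbf w\|_1)$. Storing the $l_1$ norms therefore gives it to relative error as well.

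### 2.4. Analysis Of Our Estimator

**Theorem 2.6.** *The sketch can be built with $O(\kappa\epsilon^{-2}L^3)$ bits per vector.*

*Proof.* Fix a band. We claim that the expected number of differences stored at level $j$ is at most

$$nP_{j+1}/P_j^2=2n(6\kappa)^{1-j}.$$

For $j<J-1$, condition on $A_j$. The number stored by one vector is dominated by a geometric variable with mean $P_{j+1}/P_j$, and $\mathbb E|A_j|=n/P_j$. For $j=J-1$, the expected number of ordered pairs of distinct members of $A_j$ is at most $n^2/P_j^2$, and $n<P_J$. This proves the claim.

At level $0$, extra vectors account for at most $4n\kappa B$ entries, and lists for at most $12\kappa n\cdot2B$ entries in expectation. At level $j\ge1$, the expected number of entries is at most

$$2n(6\kappa)^{1-j}\cdot4B(3\kappa)^j=48n\kappa B\,2^{-j}.$$

The expected total is at most $76n\kappa B$ entries per band.

There are at most $L$ bands, and $B=O(\epsilon^{-2}L)$. An entry, label or pointer takes $O(L)$ bits, and the sets $S$ need not be stored. By Markov's inequality, the size is at most four times its expectation with probability at least $3/4$. We redraw until this holds. □

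Pre-processing takes expected time $n^2dL^{O(1)}$, since it sorts all pairwise differences. A query reads $O(B(3\kappa)^J)$ entries per band, and $J\le\lceil\log_2\log_2(2n)\rceil$. It returns $\hat{\mathbf w}$ as a step function in time $\epsilon^{-2}L^{O(\log\kappa)}$, which is polylogarithmic for fixed $\epsilon$ and $\kappa$.

## 3. Our Lower Bound

We now show that no other use of additional information can do much better.

**Theorem 3.1.** *Let $0<\epsilon<1$ and $\Delta\ge10d/\epsilon$. Every symmetric norm satisfies $b(\epsilon/10)\ge\frac16\min\{n,K(\epsilon)\}$.*

*Proof.* Scale the norm so that coordinate vectors have norm $1$. It then lies between the $l_\infty$ and $l_1$ norms.

For any $k<K(\epsilon)$, there is a nonnegative $\mathbf u$ with $\|\mathbf u^{\oplus k}\|<\|\mathbf u\|/\epsilon$. Scale its largest entry to $2d$ and round all entries down. Rounding reduces $\|\mathbf u\|$ by at most $d\le\|\mathbf u\|/2$, and does not increase $\|\mathbf u^{\oplus k}\|$. We obtain disjointly supported copies $\mathbf u_1,\dots,\mathbf u_k$ of one integer vector, with entries at most $2d$ and a common norm $U>0$, such that

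$$\|\mathbf u_1+\dots+\mathbf u_k\|<2U/\epsilon.\tag{13}$$

Take $k=\min\{K(\epsilon)-1,\lfloor n/2\rfloor\}$ and $R=\lceil4/\epsilon\rceil\le5/\epsilon$. The dataset consists of the $k$ vectors $-R\mathbf u_i$, together with $n-k$ vectors of the form $\sum_i\sigma_i\mathbf u_i$. Each of the latter has its own arbitrary $\sigma\in\{-1,1\}^k$.

By symmetry, the distance from such a vector to $-R\mathbf u_i$ is $f(R+\sigma_i)$, where

$$f(t)=\|t\mathbf u_1+\mathbf u_2+\dots+\mathbf u_k\|.$$

The function $f$ is convex, and (13) gives $f(R+1)\ge RU>2f(1)$. Comparing slopes on $[R-1,R+1]$ and $[1,R+1]$, we find

$$f(R+1)-f(R-1)\ge\frac2R\big(f(R+1)-f(1)\big)\ge\frac\epsilon5f(R+1).$$

Since $(1+\epsilon/10)(1-\epsilon/5)<1-\epsilon/10$, a sketch with error $\epsilon/10$ determines all $k(n-k)$ signs. Its length is thus at least $k(n-k)\ge kn/2$. Finally, $k\ge\frac13\min\{n,K(\epsilon)\}$. □

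*Proof of Theorem 2.1.* The lower bound in (i) is Theorem 3.1 with $10\epsilon$ in place of $\epsilon$. For the upper bound, use Theorems 2.4 and 2.6 with accuracy $\epsilon/30$ and budget $\kappa=\min\{n,K(\epsilon/30)\}$.

For (ii), use the same accuracy and $\kappa=6\beta$. By Theorem 3.1, every norm with $b(\epsilon/300)\le\beta$ has $\min\{n,K(\epsilon/30)\}\le\kappa$. So Theorem 2.4 applies to all of these norms. □

## 4. Building Other Estimators

Both estimators in this section use the alternating search of Thorup & Zwick (2005).

### 4.1. When Each Vector Is Stored Separately

Algorithm 1 reads the records of several extra vectors. With a larger budget, two observations can be compared through one common extra vector, using only their own records.

**Theorem 4.1.** *Let $0<\epsilon\le1/12$, $\kappa\ge2$ and $r=\lceil3\log_2n\rceil$. Each vector can be given a record of $O(\kappa\epsilon^{-2}L^6)$ bits, so that any two records determine their distance with error $4\epsilon$ in every symmetric norm with $K(\epsilon/r)\le\kappa$.*

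*Proof.* Keep the coordinate samples of Section 2.1. Let $A_0$ be the dataset, and form $A_1,\dots,A_r$ by keeping each member with probability $1/2$ at each step. In band $\ell$, put $M=2^{\ell+1}\kappa$ and $\psi_i(\mathbf u)=\mathbf u^*(iM)$ for $i\ge1$.

For every data vector $\mathbf x$, let $\mathbf e_0(\mathbf x)=\mathbf x$. For $i\ge1$ and nonempty $A_i$, let $\mathbf e_i(\mathbf x)$ minimize $\psi_i(\mathbf x-\mathbf e)$ over $\mathbf e\in A_i$. For $i<r$, let $N_i(\mathbf x)$ contain the $\mathbf e\in A_i$ for which $\psi_{i+1}(\mathbf x-\mathbf e)$ is smaller than it is for every member of $A_{i+1}$. The record of $\mathbf x$ holds the label of $\mathbf e$ and $[\mathbf x-\mathbf e]_{4B\kappa r}$ for all these vectors $\mathbf e$.

A list has $s$ or more members with probability at most $2^{-s}$, and $A_r$ is nonempty with probability at most $1/4$. So we can arrange that $A_r=\emptyset$ and all lists have $O(L)$ members. This gives the stated size.

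Put $\tau=\mathbf w^*(M)$ and start at $i=0$. We maintain that either $i=0$ or $\psi_i(\mathbf x-\mathbf e_i(\mathbf x))\le i\tau$. In both cases, using (3) in the second,

$$\psi_{i+1}(\mathbf y-\mathbf e_i(\mathbf x))\le(i+1)\tau.$$

If $\mathbf e_i(\mathbf x)\in N_i(\mathbf y)$, we stop. Otherwise $\mathbf e_{i+1}(\mathbf y)$ exists and $\psi_{i+1}(\mathbf y-\mathbf e_{i+1}(\mathbf y))\le(i+1)\tau$. We then exchange $\mathbf x$ and $\mathbf y$ and increase $i$.

The search stops at some $i<r$, with a vector $\mathbf e$ present in both records. Let $\mathbf z=[\mathbf x-\mathbf e]-[\mathbf y-\mathbf e]$. By (9), $\mathbf z$ is within $2r\tau$ of $(\mathbf x-\mathbf y)_S$ in every entry. Defining $\hat{\mathbf w}$ as before gives (10) with $2rT_\kappa\mathbf w$ in place of $14E$. This vector has norm at most $2\epsilon\|\mathbf w\|$, and we conclude as in Theorem 2.4. □

### 4.2. When The Error Is Large

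For $D\ge2$, let $b_D$ be the number of bits per vector needed for estimates between $\|\mathbf x-\mathbf y\|$ and $D\|\mathbf x-\mathbf y\|$. An arbitrary metric on $k$ points needs $k^{\Theta(1/D)}$ bits per point, up to logarithmic factors (Matoušek, 1996; Thorup & Zwick, 2005). Every symmetric norm follows the same law, with $k$ capped by its replication number.

**Theorem 4.2.** *Let $D\ge2$, $\Delta\ge10dD$ and $k=\min\{n,K(1/2)\}$. Every symmetric norm satisfies*

$$c\,k^{c/D}\le b_D\le C\,k^{C/D}L^3.$$

*Proof.* For the upper bound, take $\epsilon=1/128$ and $\kappa=k^7$. By (11) and Theorem 2.4, our sketch has error below $1/4$ on any subset of the data. Multiplying its estimates by $4/3$ gives overestimates within a factor $2$. This settles the case $D<14$.

For $D\ge14$, put $r=\min\{\lfloor(D-6)/8\rfloor,\lceil\log_2\kappa\rceil\}$. Build the extra vectors and lists of Theorem 4.1 with the norm in place of every $\psi_i$, keeping each member with probability $\kappa^{-1/r}$. In place of sparse differences, store the distances, with nonzero values rounded up to powers of $2$. Also store our sketch of $A_r$, a set of expected size $n/\kappa$. The expected cost is $O(\kappa^{1/r}L^3)$ bits per vector, so some outcome attains this bound.

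Let $\delta=\|\mathbf x-\mathbf y\|$ and run the alternating search. If it stops at $i<r$, it gives a path through one extra vector, of length at most $(2i+1)\delta$. Otherwise the two vectors are within $r\delta$ and $(r+1)\delta$ of $A_r$. The path through their nearest members of $A_r$ then has length at most $(4r+3)\delta$. In both cases we can overestimate the path length within a factor $2$, and $8r+6\le D$.

For the lower bound, we may assume $k\ge3$, since recording which vectors coincide already takes at least $n-1$ bits. Put $v=k-1$ and $g=\lfloor4D\rfloor+1$. By (13) with $\epsilon=1/2$, there are $\mathbf u_1,\dots,\mathbf u_v$ of norm $U$ whose sum has norm below $4U$.

There is a graph $G$ on $v$ vertices with at least $v^{1+1/g}/12$ edges and no cycle of length at most $g$. If $v^{1/g}<2$, take a tree. Otherwise we use the deletion method of Erdős (1959). Keeping each edge with probability $v^{1/g-1}$ gives, in expectation, at least $v^{1+1/g}/4$ edges and at most $v/3$ short cycles. Delete one edge from each short cycle.

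For a spanning subgraph $H$ of $G$, map each vertex $a$ to

$$\sum_{i=1}^v\min\{\operatorname{dist}_H(a,i),g\}\,\mathbf u_i.$$

The endpoints of an edge of $H$ are at distance below $4U$. The endpoints of any other edge of $G$ are at distance at least $gU>4DU$. So the sketch determines $H$. We choose $H$ separately for each of $\lfloor n/v\rfloor$ groups of vectors, which gives $b_D\ge v^{1/g}/24$. □

Suppose $n=d$ and $\Delta=d^2$. By Theorems 2.1 and 4.2 and inequality (11), three properties of a family of symmetric norms are equivalent:

- It has sketches with polylogarithmically many bits per vector for some fixed factor $D$.
- It has such sketches for every fixed error $\epsilon$.
- Its replication number $K(1/2)$ is polylogarithmic.

## 5. Future Work And Limits Of Our Estimator

A natural next step is to apply symmetric norms to the singular values of matrices. The nuclear norm looks favourable, since $k$ block diagonal copies of a matrix have $k$ times its norm. However, our characterization fails there.

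Our example combines matching vector codes (Yekhanin, 2008; Efremenko, 2012) with a cycle gadget of the kind used in streaming lower bounds (Li & Woodruff, 2016). Such codes were applied to normed spaces by Briët et al. (2012).

**Theorem 5.1.** *There are arbitrarily large $n,d$ for which error $10^{-4}$ in the nuclear norm, on matrices with $d$ entries from $\{-1,0,1\}$, requires $L^{c\log L/\log\log L}$ bits per matrix.*

*Proof.* Grolmusz (2000) showed that for large $h$ there are $m\ge\exp(c\log^2h/\log\log h)$ subsets of $\{1,\dots,h\}$ whose sizes are divisible by $15$ and whose pairwise intersection sizes are not. Append a $0$ to their indicator vectors to get $\mathbf u_i\in\mathbb Z_{15}^{h+1}$, and append a $1$ to get $\mathbf v_i$. Then $\langle\mathbf u_j,\mathbf v_i\rangle=0$ exactly when $i=j$, and each $\mathbf v_i$ has order $15$.

Let $\gamma$ generate the multiplicative group of $\mathbb F_{16}$, and let $\Lambda:\mathbb F_{16}\to\mathbb F_2$ be linear with $\Lambda(1)=1$. For $\sigma\in\mathbb F_2^m$, define

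$$f_\sigma(\mathbf z)=\sum_j\sigma_j\Lambda\big(\gamma^{\langle\mathbf u_j,\mathbf z\rangle}\big),\qquad\mathbf z\in\mathbb Z_{15}^{h+1}.$$

The sum $\sum_{t=0}^{14}\gamma^{ts}$ is $1$ when $s=0$ in $\mathbb Z_{15}$, and is $0$ otherwise. Therefore

$$\sum_{t=0}^{14}f_\sigma(\mathbf z+t\mathbf v_i)=\sigma_i\Lambda\big(\gamma^{\langle\mathbf u_i,\mathbf z\rangle}\big).\tag{14}$$

Let $Y_\sigma$ be the diagonal matrix with entries $(-1)^{f_\sigma(\mathbf z)}$. Let $Q_i$ be the permutation matrix of translation by $\mathbf v_i$. Then $\|Y_\sigma-Q_i\|_*=\|I-Y_\sigma Q_i\|_*$, and $Y_\sigma Q_i$ is a direct sum of signed cycles of length $15$.

A cycle with sign product $s$ is an orthogonal matrix whose eigenvalues are the roots of $\omega^{15}=s$. It contributes $\sum_\omega|1-\omega|$ to the norm. This equals $2\cot(\pi/30)$ for $s=1$ and $2/\sin(\pi/30)$ for $s=-1$, and the ratio of these values exceeds $1.0055$.

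If $\sigma_i=0$, then (14) shows that all cycles have $s=1$. If $\sigma_i=1$, the cycles on which $\langle\mathbf u_i,\mathbf z\rangle=0$ have $s=-1$, and they are at least a fraction $1/15$ of all cycles. The distances in the two cases differ by a factor above $1.0003$, so error $10^{-4}$ determines $\sigma_i$.

Take as data $Q_1,\dots,Q_m$ and any $m$ matrices $Y_\sigma$. The sketch needs $m^2$ bits, or $m/2$ per matrix. Here $d=15^{2h+2}$ and $n=2m\le2^{h+1}$, so $L=\Theta(h)$. □

Several questions remain.

**Matrix norms -** Theorem 5.1 rules out polylogarithmic size for the nuclear norm. We do not know whether $(nd)^{o(1)}$ bits per matrix suffice for every fixed error.

**Separate records -** Theorem 4.1 uses $K(\epsilon/r)$ with $r$ of order $\log n$, where the lower bound has $K(C\epsilon)$. We do not know whether this loss is necessary.

**Pre-processing -** Our savings are in storage and query time, and the encoder still examines all pairs. We have not optimized the factor $\epsilon^{-2}L^3$ or tested the estimator on data.

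## 6. Conclusion

For symmetric norms, the value of additional information is governed by the replication number. Coordinate sampling with suitably chosen extra vectors attains this limit, up to a factor $O(\epsilon^{-2}L^3)$ in size and a constant factor in the error. The extra vectors can be chosen without knowing the norm, so one sketch serves every symmetric norm that its budget allows.
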